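# Identification of Symbolic and Register Languages over Infinite Alphabets from Positive Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which language classes remain identifiable in the limit from positive data when terminal symbols are replaced by predicates over an infinite alphabet. Numaya et al. (2023) proved that the substitutable context-free languages (CFLs) do, provided that the sets of interchangeable letters come from an identifiable predicate class. We remove both substitutability and context-freeness from their theorem: *every* class identifiable over finite alphabets can be lifted, with the same assumption on the predicates. This covers $k,l$-substitutable CFLs and several classes of multiple context-free languages. We then add registers to the grammars, so that languages such as palindromes over an infinite alphabet become expressible. For predicate classes closed under intersection, we determine exactly when the resulting $k,l$-substitutable languages are identifiable. Finally, for predicates such as intervals and arithmetic progressions, we learn $k,l$-substitutable CFLs with polynomial update time from polynomially many examples.

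**Keywords:** Identification in the limit; Positive data; Infinite alphabets; Substitutability; Register grammars

## 1. Introduction

Automata and grammars can handle an infinite alphabet in two ways: by testing a letter with a *predicate*, or by storing it in a *register* for later comparison. Most work on learning such devices uses queries. Argyros and D'Antoni (2018) turn a query learner for predicates into one for symbolic automata, and Numaya et al. (2025) adapt this to context-deterministic and congruential CFLs. Moerman et al. (2017) learn nominal automata, which compare letters for equality. Fisman et al. (2022) study the identification of symbolic automata from positive and negative examples.

For positive data alone, the closest result is Theorem 12 of Numaya et al. (2023), which builds on Clark and Eyraud (2007). It says that if a predicate class $\Psi$ is identifiable, then so are the substitutable $\Psi$-CFLs in which each congruence class of letters is denoted by a predicate. Over finite alphabets, much larger classes are identifiable. They include the $k,l$-substitutable CFLs (Yoshinaka, 2008), multidimensionally substitutable multiple CFLs (Yoshinaka, 2011), and multiple CFLs that are substitutable relative to a finite monoid (Kuriyama, 2026). Numaya et al. (2023) left open the infinite-alphabet versions of the first two. They also asked for a formalism that can express palindromes. To our knowledge, these questions have remained open.

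This paper answers them with three results.

- **A general lifting theorem (Theorem 11).** Any learner over finite alphabets can be combined with any predicate learner, both used as black boxes. The theorem of Numaya et al. is one instance, and each of the three classes above gives another.
- **An exact condition for registers (Theorem 20).** Let $\Psi$ be closed under intersection and satisfy a decidability assumption. The corresponding class of $k,l$-substitutable register languages is identifiable if and only if $\Psi$ stays identifiable after the deletion of any given finite set of letters. Ordinary identifiability is not enough.
- **An efficient learner (Theorem 22)** for $k,l$-substitutable CFLs, when each predicate is generated by a bounded number of letters.

The method of Numaya et al. attaches a predicate learner to each congruence class of letters. This is possible because, under substitutability, one shared context proves two letters congruent. That fails already for $1,1$-substitutable languages. We instead show that a language is pinned down by its restriction to a suitable finite subalphabet, and that such a subalphabet can be found in the limit. Our search adapts the tell-tale method of Angluin (1980) and the search for stabilizing sequences of Fulk (1990). Passing through a finite subalphabet is also the approach of Fisman et al. (2022), who have negative examples available.

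## 2. Preliminaries

### 2.1. Identification in the limit from positive data

A *description system* over a domain $D$ is a decidable set $\mathcal R$ with a map $f$ from $\mathcal R$ to subsets of $D$, such that $x\in f(R)$ is decidable given $x$ and $R$. A *learner* is a total computable map $A$ from nonempty finite sequences over $D$ to $\mathcal R$. A *presentation* of a nonempty set $C\subseteq D$ is an infinite sequence whose set of entries is $C$. The learner *identifies* $C$ if, on every presentation of $C$, its outputs are eventually a fixed $R$ with $f(R)=C$ (Gold, 1967). A class is *identifiable* if one learner identifies all its members. Learning targets are always nonempty.

Let $\operatorname{ct}(\sigma)$ be the set of entries of a sequence $\sigma$. A nonempty finite sequence $\sigma$ *locks $A$ on* a set $X$ if

- $\operatorname{ct}(\sigma)\subseteq X=f(A(\sigma))$, and
- $A(\sigma\sigma')=A(\sigma)$ for all finite sequences $\sigma'$ over $X$.

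**Theorem 1 (Blum and Blum, 1975)** *If $A$ identifies $C$, then some sequence locks $A$ on $C$.*

We call a property *refutable* if some procedure halts exactly on the instances where it fails. Refutable properties are closed under finite conjunction, finite disjunction, and universal quantification over decidable sets. Given a decision procedure for $X$, the property "$\sigma$ locks $A$ on $X$" is refutable.

**Lemma 2** *Suppose that $\sigma$ locks $A$ on $X$, that $A$ identifies $C$, and that $\operatorname{ct}(\sigma)\subseteq C\subseteq X$. Then $C=X$.*

**Proof** Extend $\sigma$ to a presentation of $C$. All its entries lie in $X$, so $A$ converges on it to $A(\sigma)$, which describes $X$. ■

### 2.2. Languages and grammars

Throughout, $\Sigma$ is a countably infinite alphabet, effectively identified with $\mathbb N$, and languages are subsets of $\Sigma^+$. The set of letters in $w$ is $\operatorname{alph}(w)$, and $\operatorname{Sub}(L)$ is the set of nonempty substrings of members of $L$. For a context $\langle u,v\rangle\in\Sigma^*\times\Sigma^*$, put $\langle u,v\rangle\odot x=uxv$. We write $x\sim_L y$ if $uxv,uyv\in L$ for some $u,v$. We write $x\equiv_L y$ if $uxv\in L\iff uyv\in L$ for all $u,v$. The relation $\equiv_L$ is a congruence.

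Fix $k,l\ge0$. The *type* $\tau(x)$ of a nonempty string $x$ is $x$ itself if $|x|<k+l$. Otherwise it is the pair consisting of the prefix of length $k$ and the suffix of length $l$. The types of $x$ and $y$ determine that of $xy$.

**Definition 3 (Yoshinaka, 2008)** *A language $L$ is* $k,l$-substitutable *if $\tau(x)=\tau(y)$ and $x\sim_L y$ imply $x\equiv_L y$, for all nonempty $x,y$.*

The case $k=l=0$ is *substitutability*, which implies all the other cases.

A *predicate class* $\Psi$ is a description system over $\Sigma$ whose descriptions $\varphi$ denote nonempty sets $[\![\varphi]\!]$, called *predicate sets*. A $\Psi$-CFG is a context-free grammar $G$ without empty right-hand sides whose finitely many terminal symbols are predicates. Its language $\mathrm L(G)$, a $\Psi$-CFL, is the union of the sets $[\![\varphi_1]\!]\cdots[\![\varphi_n]\!]$ over all derivable strings $\varphi_1\cdots\varphi_n$.

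In the same way, finite automata give $\Psi$-automata and multiple context-free grammars (MCFGs) give $\Psi$-MCFGs. We take MCFGs to be non-deleting, which affects neither dimension nor rank (Seki et al., 1991).

Let $\mathcal K$ be a class of languages, each using finitely many letters. We call $\mathcal K$ *identifiable over finite alphabets* if one algorithm, given a finite $\Delta\subseteq\Sigma$, acts as a learner $A_\Delta$ that identifies all members of $\mathcal K$ included in $\Delta^*$. The learners $A_\Delta$ share one description system.

**Theorem 4** *For fixed parameters, the following classes are identifiable over finite alphabets.*

*(a) (Angluin, 1982) The regular languages that are $k$-reversible: $uvw,u'vw,uvw'\in L$ and $|v|=k$ imply $u'vw'\in L$.*

*(b) (Yoshinaka, 2008) The $k,l$-substitutable CFLs.*

*(c) (Yoshinaka, 2011) The languages of MCFGs of dimension at most $d$ and rank at most $r$ in which any two tuples of arity at most $d$ that share one context share all contexts. Here the components of a tuple, and the strings between the holes of a context, are nonempty.*

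*(d) (Kuriyama, 2026, Theorem 5.5 and Corollary 5.7) For a computable homomorphism $h$ from $\Sigma^*$ to a finite monoid, the languages of MCFGs of dimension at most $d$ in which any two tuples of arity at most $d$ that have componentwise equal images under $h$ and share one context share all contexts. Here empty strings are allowed, and a context may place the components in any order.*

### 2.3. Our learning target

For a language $L$, let
$$L/\langle u,v\rangle=\{\,a\in\Sigma\mid uav\in L\,\}.$$
The nonempty sets of this form are the *sections* of $L$.

**Definition 5** *The class $\Psi\text{-}\mathcal K$ consists of the nonempty languages $L$ such that*

1. *$L$ has finitely many sections, and each is a predicate set;*
2. *for each finite $\Delta\subseteq\Sigma$, the language $L\cap\Delta^*$ is empty or belongs to $\mathcal K$.*

For languages given by grammars, most of this definition holds automatically.

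**Lemma 6** *Let $L$ be the language of a $\Psi$-automaton, $\Psi$-CFG or $\Psi$-MCFG $G$. Every section of $L$ is a union of sets $[\![\varphi]\!]$ with $\varphi$ occurring in $G$, so there are finitely many sections. For finite $\Delta$, the language $L\cap\Delta^*$ is defined by an ordinary device of the same kind, with the same bounds on dimension and rank.*

**Proof** The set $L/\langle u,v\rangle$ is the union of the sets $[\![\varphi]\!]$ such that $G$ derives some $\alpha\varphi\beta$ in which $\alpha$ matches $u$ and $\beta$ matches $v$. For the second claim, replace each occurrence of a predicate $\varphi$ in a rule by a letter of $[\![\varphi]\!]\cap\Delta$, in all possible ways. ■

Let $\Psi\text{-}\mathcal{CFL}_{k,l}$ be the class of $k,l$-substitutable $\Psi$-CFLs whose sections are predicate sets. In a substitutable language, a section containing $a$ is exactly the set of letters congruent to $a$. Hence $\Psi\text{-}\mathcal{CFL}_{0,0}$ is precisely the class $\Psi\text{-}\mathcal{SCFL}$ of Numaya et al. (2023).

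**Example 1** Let $\Psi_0$ denote the progressions $C_{n,m}=\{m,m+n,m+2n,\dots\}$ with $0\le m<n$. It is identified by taking the greatest common divisor of the differences of the examples (Numaya et al., 2023). The language $C_{2,0}C_{3,0}\cup C_{4,0}C_{1,0}$ is $1,1$-substitutable, like every set of strings of length two. Its sections are $C_{1,0}$, $C_{2,0}$, $C_{3,0}$ and $C_{4,0}$, so it belongs to $\Psi_0\text{-}\mathcal{CFL}_{1,1}$. These sections overlap. Moreover, the letters congruent to $1$ form $C_{6,1}\cup C_{6,5}$, which is not a predicate set.

Definition 5 mentions no grammar, but finite descriptions always exist.

**Lemma 7** *If $\mathcal K$ is identifiable over finite alphabets, then some description system describes every member of $\Psi\text{-}\mathcal K$.*

**Proof** A description consists of finite sets $\Phi\subseteq\Psi$ and $\Delta\subseteq\Sigma$, and a description $R$ from the system used for $\mathcal K$. It accepts $a_1\cdots a_n$ if there is $b_1\cdots b_n\in f(R)\cap\Delta^n$ such that each $b_i$ satisfies the same predicates of $\Phi$ as $a_i$. This is decidable.

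Given $L\in\Psi\text{-}\mathcal K$, let $\Phi$ denote its sections. Let $\Delta$ contain a letter for each realized combination of truth values of $\Phi$, and let $R$ describe $L\cap\Delta^*$. Letters lying in exactly the same sections are congruent, so this triple describes $L$. ■

## 3. Learner

Our learner looks for a hypothesis together with evidence that it does not overgeneralize. A *certificate system* is an effective list $c_1,c_2,\dots$ of finite objects with a refutable property called *validity*. From each certificate $c$ one can compute a description $R_c$ and a finite set $T_c$. For a target $L$, the system is

- *complete* if some valid $c$ satisfies $T_c\subseteq L=f(R_c)$;
- *sound* if every valid $c$ with $T_c\subseteq L\subseteq f(R_c)$ satisfies $L=f(R_c)$.

```
Algorithm 1: Learning with certificates
Input: a presentation w_1, w_2, ...
for t := 1, 2, ... do
    W := {w_1, ..., w_t};
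    I := the set of i ≤ t such that, for c = c_i,
           the validity of c is not refuted within t steps, and
           T_c ⊆ W ⊆ f(R_c);
    if I is empty then output a fixed description
    else output R_c for c = c_(min I);
end
```

**Lemma 8** *Algorithm 1 identifies every $L$ for which the certificate system is sound and complete.*

**Proof** By completeness there is a first valid $c$ with $T_c\subseteq L\subseteq f(R_c)$. Its index belongs to $I$ from some time on. Each earlier certificate $c'$ is invalid, or has $T_{c'}\not\subseteq L$, or has $L\not\subseteq f(R_{c'})$. In each case its index is outside $I$ from some time on. So the outputs converge to $R_c$, which describes $L$ by soundness. ■

In particular, an identifiable class can be identified in any description system that describes its members. Given a learner $A$, use the certificates $c=\langle R,\sigma\rangle$ with $T_c=\operatorname{ct}(\sigma)$, valid when $\sigma$ locks $A$ on $f(R)$. Theorem 1 gives completeness and Lemma 2 gives soundness.

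Now let $\Lambda$ be a learner for $\Psi$, let $A_\Delta$ be learners for $\mathcal K$, and let $\mathcal R$ be any description system for languages. A certificate is a tuple
$$c=\langle R,\Delta,\sigma,\rho_1,\dots,\rho_m\rangle .$$
Here $R\in\mathcal R$, the set $\Delta\subseteq\Sigma$ is finite, $\sigma$ is a sequence of strings over $\Delta$, and each $\rho_i$ is a sequence of letters of $\Delta$. Put $R_c=R$, $T_c=\operatorname{ct}(\sigma)$ and $H=f(R)$. The certificate is valid if

- **(V1)** $\sigma$ locks $A_\Delta$ on $H\cap\Delta^*$;
- **(V2)** whenever $uav\in H$ with $a\in\Sigma$, some $\rho_i$ locks $\Lambda$ on $H/\langle u,v\rangle$.

Both conditions are refutable. They concern only the hypothesis $H$, which need not belong to the target class.

**Lemma 9** *The system is sound for every $L\in\Psi\text{-}\mathcal K$.*

**Proof** Let $c$ be valid and $T_c\subseteq L\subseteq H$. Then $\operatorname{ct}(\sigma)\subseteq L\cap\Delta^*\subseteq H\cap\Delta^*$. The middle set is nonempty, so $A_\Delta$ identifies it. By (V1) and Lemma 2,
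$$L\cap\Delta^*=H\cap\Delta^*.$$

We show that every $w\in H$ belongs to $L$, by induction on the number of positions of $w$ holding a letter outside $\Delta$. The equality above is the base case. Otherwise write $w=uav$ with $a\notin\Delta$. By (V2), some $\rho_i$ locks $\Lambda$ on $H/\langle u,v\rangle$.

For each $b\in\operatorname{ct}(\rho_i)$ we have $b\in\Delta$ and $ubv\in H$. The induction hypothesis gives $ubv\in L$. Therefore
$$\operatorname{ct}(\rho_i)\subseteq L/\langle u,v\rangle\subseteq H/\langle u,v\rangle .$$
The middle set is a section of $L$, so $\Lambda$ identifies it. By Lemma 2 it equals $H/\langle u,v\rangle$, which contains $a$. Thus $w\in L$. ■

**Lemma 10** *The system is complete for every $L\in\Psi\text{-}\mathcal K$ that has a description $R\in\mathcal R$.*

**Proof** By Theorem 1, choose for each of the finitely many sections of $L$ a sequence $\rho_i$ that locks $\Lambda$ on it. Let $\Delta$ consist of the letters of these sequences and of one string of $L$. Then $L\cap\Delta^*$ is a nonempty member of $\mathcal K$, so some $\sigma$ locks $A_\Delta$ on it. The resulting certificate is valid, and $T_c\subseteq L=f(R)$. ■

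**Theorem 11** *If $\Psi$ is identifiable and $\mathcal K$ is identifiable over finite alphabets, then $\Psi\text{-}\mathcal K$ is identifiable in the limit from positive data. Moreover, for every description system $\mathcal R$, one learner using $\mathcal R$ identifies all members of $\Psi\text{-}\mathcal K$ that $\mathcal R$ describes.*

**Proof** The second statement follows from Lemmas 8, 9 and 10. The first then follows from Lemma 7. ■

Neither hypothesis can be dropped. If $\mathcal K$ contains all nonempty finite sets of letters, then $\Psi\text{-}\mathcal K$ contains all predicate sets. If $\mathcal K$ is closed under nonempty restrictions to subalphabets and $\Psi$ denotes the nonempty finite sets, then $\Psi\text{-}\mathcal K$ includes $\mathcal K$. Appendix A shows that the finiteness requirement in Definition 5 is also needed.

**Corollary 12** *Let $\Psi$ be identifiable. In any item of Theorem 4, replace the automata or grammars by their $\Psi$-versions, and require all sections to be predicate sets. The resulting class is identifiable using those $\Psi$-versions. In particular, $\Psi\text{-}\mathcal{CFL}_{k,l}$ is identifiable using $\Psi$-CFGs for all $k,l$.*

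**Proof** Each reversibility or substitutability condition in Theorem 4 says that if three strings belong to $L$, then so does a fourth string formed from their letters. Such a condition passes from $L$ to $L\cap\Delta^*$. By Lemma 6 the class is included in the corresponding $\Psi\text{-}\mathcal K$, and Theorem 11 applies. ■

Item (b) with $k=l=0$ is the theorem of Numaya et al. (2023). We can also say exactly when the condition on sections may be omitted. The next result extends their Proposition 5 and Corollary 6.

**Corollary 13** *For all $\Psi$, $k$ and $l$, the class of all $k,l$-substitutable $\Psi$-CFLs is identifiable if and only if the class $\Psi^\cup$ of nonempty finite unions of predicate sets is identifiable.*

**Proof** By Lemma 6, all sections of these languages belong to $\Psi^\cup$. For the "if" direction, apply Theorem 11 to $\Psi^\cup$, with $\Psi$-CFGs as descriptions. Conversely, each member of $\Psi^\cup$ is a substitutable $\Psi$-CFL consisting of strings of length one. ■

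## 4. Learner for grammars with registers

We now combine registers in the style of Cheng and Kaminski (1998) with predicates, as D'Antoni et al. (2019) did for automata.

A *register $\Psi$-CFG* has finitely many nonterminals, each with an arity, and a start symbol $S$ of arity $0$. It has finitely many rules
$$N(x_1,\dots,x_j)\to\alpha\quad[\gamma].$$
Here $\alpha$ is a nonempty string of variables and terms $M(y_1,\dots,y_i)$. The guard $\gamma$ is a conjunction of atoms $\varphi(x)$, $x=y$ and $x\ne y$. Every variable that stands alone in $\alpha$ must occur in some atom $\varphi(x)$.

An *instance* of a rule assigns letters to its variables so that the guard holds. The instances form an infinite CFG over $\Sigma$ with *ground nonterminals* $N(a_1,\dots,a_j)$, and its language is $\mathrm L(G)$. A derivation may use letters that do not appear in the derived string.

Since a letter can now be copied, we vary all its occurrences together. A *pattern* $p$ is a string over $\Sigma\cup\{\square\}$ containing $\square$, and $p[a]$ results from replacing every $\square$ by $a$. Put
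$$L/p=\{\,a\in\Sigma-\operatorname{alph}(p)\mid p[a]\in L\,\}.$$

**Definition 14** *The class $\Psi\text{-}\mathcal{RCFL}_{k,l}$ consists of the nonempty $k,l$-substitutable languages $L$ of register $\Psi$-CFGs such that each nonempty $L/p$ equals $C-\operatorname{alph}(p)$ for some predicate set $C$.*

**Example 2** Extend $\Psi_0$ by a new letter $\#$ and a predicate $\psi_\#$ for $\{\#\}$. Let $\varphi$ denote a progression $C$. The rules $S\to xSx\ [\varphi(x)]$ and $S\to y\ [\psi_\#(y)]$ generate the substitutable language
$$\mathrm{Pal}(C)=\{\,w\#w^{\mathrm R}\mid w\in C^*\,\},$$
where $w^{\mathrm R}$ is the reversal of $w$. Every nonempty $\mathrm{Pal}(C)/p$ is $\{\#\}$ or $C-\operatorname{alph}(p)$. So $\mathrm{Pal}(C)$ satisfies Definition 14.

**Definition 15** *A predicate class $\Psi$ is* conjunctive *if every nonempty intersection of two predicate sets is a predicate set, and $[\![\varphi_1]\!]\cap\dots\cap[\![\varphi_n]\!]\subseteq E$ is decidable given the predicates and a finite set $E$.*

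*It is* hereditarily identifiable *if one algorithm, given a finite $E\subseteq\Sigma$, acts as a learner $\Lambda_E$ that identifies all nonempty sets $[\![\varphi]\!]-E$. An output $\varphi$ of $\Lambda_E$ is read as a description of $[\![\varphi]\!]-E$.*

In the rest of this section $\Psi$ is conjunctive. For a grammar $G$, let $s$ be the number of its predicates, and let $r\ge1$ bound the number of variables in a rule. For a set $\Phi$ of its predicates, put $C_\Phi=\bigcap_{\varphi\in\Phi}[\![\varphi]\!]$, with $C_\varnothing=\Sigma$.

The first lemma adapts the usual renaming argument for register models (Kaminski and Francez, 1994).

**Lemma 16** *Given $G$ and $w$, one can compute a set $\Pi\supseteq\operatorname{alph}(w)$ of at most $|w|+r2^s$ letters such that, if $w\in\mathrm L(G)$, some derivation of $w$ uses only letters of $\Pi$. In particular, membership in $\mathrm L(G)$ is decidable.*

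**Proof** Start with $\Pi_0=\operatorname{alph}(w)$. While some $\Phi$ satisfies $0<|C_\Phi-\Pi_0|<r$, add $C_\Phi$ to $\Pi_0$. Afterwards each $C_\Phi$ is included in $\Pi_0$ or has at least $r$ letters outside it. In the latter case choose $r$ such letters. Let $\Pi$ consist of $\Pi_0$ and the chosen letters. Each $\Phi$ contributes at most $r$ letters, and the construction is effective because $\Psi$ is conjunctive.

Take a derivation tree of $w$. From the root downwards, we rename the letters of each rule instance injectively. Letters of $\Pi_0$ stay fixed. Every other letter $b$ is sent to a letter of $\Pi-\Pi_0$ that satisfies all predicates of $G$ satisfied by $b$.

At each node, the renaming of the arguments of its nonterminal is inherited from the parent. It extends to the remaining letters of the instance, since each letter outside $\Pi_0$ has at least $r$ candidates and at most $r-1$ are already taken. All guards remain true, and the yield is unchanged. ■

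The next lemma combines the characteristic-sample argument of Clark and Eyraud (2007), in its typed form (Yoshinaka, 2008, 2015; Kuriyama, 2014), with orbit counting as used for nominal sets (Bojańczyk et al., 2014).

**Lemma 17** *From $G$ one can compute $n_G$ with the following property. If a $k,l$-substitutable language $L$ contains all strings of $\mathrm L(G)$ of length at most $n_G$, then $\mathrm L(G)\subseteq L$.*

**Proof** Consider the group of permutations of $\Sigma$ that preserve every predicate of $G$. It maps derivations to derivations. Two tuples of letters lie in one orbit if they have the same equalities among their entries and corresponding entries satisfy the same predicates of $G$.

An *item* is a pair $(X,t)$ of a ground nonterminal and a type. Let $V$ be the set of nonterminals, and let $e$ be the maximum arity plus $k+l+1$. The items form at most
$$q=|V|(k+l+1)(e2^s)^e$$
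orbits, and so do the ground nonterminals. Let $\lambda\ge2$ bound the lengths of the right-hand sides.

Let $I_h$ be the set of items $(X,t)$ such that $X$ derives a string of type $t$ by a tree of height at most $h$. These sets increase with $h$ and are unions of orbits. Also $I_h$ determines $I_{h+1}$, because types compose. Hence the sequence is constant from $h=q$ on. Thus, if $X$ derives any string of type $t$, it derives such a string $\omega(X,t)$ of length at most $\lambda^q$.

Next let $J_0=\{S\}$. Obtain $J_{h+1}$ from $J_h$ by adding each $X$ that occurs on the right of an instance whose left side is in $J_h$ and whose other right-hand symbols all derive terminal strings. In the same way, this sequence is constant from $h=q$ on. So if $S\Rightarrow^*uXv$ for some context $\langle u,v\rangle$, there is such a context $\chi(X)$ of total length at most $q\lambda^{q+1}$. Put $n_G=(q+1)\lambda^{q+1}$.

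We claim that if $\chi(X)$ is defined and $X\Rightarrow^*x\in\Sigma^+$, then $x\equiv_L\omega(X,\tau(x))$. We use induction on the derivation tree. Let its top instance be $X\to X_1\cdots X_j$, with $x=x_1\cdots x_j$ accordingly. Put $y_i=x_i$ if $X_i$ is a letter, and $y_i=\omega(X_i,\tau(x_i))$ otherwise. In the latter case $\chi(X_i)$ is defined.

By induction, $y=y_1\cdots y_j$ satisfies $x\equiv_L y$. Moreover $\tau(y)=\tau(x)$, $X\Rightarrow^*y$ and $|y|\le\lambda^{q+1}$. Both $\chi(X)\odot y$ and $\chi(X)\odot\omega(X,\tau(x))$ are strings of $\mathrm L(G)$ of length at most $n_G$, so both lie in $L$. Now $k,l$-substitutability gives $y\equiv_L\omega(X,\tau(x))$, which proves the claim.

For $x\in\mathrm L(G)$ we obtain $x\equiv_L\omega(S,\tau(x))\in L$. Hence $x\in L$. ■

In Lemma 9, one locking sequence per section was enough. Here a replacement letter may clash with another letter of the derivation, so we prepare many disjoint locking sequences.

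**Lemma 18** *If $\Psi$ is hereditarily identifiable, then $\Psi\text{-}\mathcal{RCFL}_{k,l}$ is identifiable using register $\Psi$-CFGs.*

**Proof** For a list of sequences $\rho_0,\dots,\rho_m$, write $E_j=\bigcup_{i<j}\operatorname{ct}(\rho_i)$. The list is an *$m$-layering* of $C\subseteq\Sigma$ if, for each $j$,

- $\rho_j$ locks $\Lambda_{E_j}$ on $C-E_j$, or
- $C\subseteq E_j$ and $\rho_j$ is empty.

The sets $\operatorname{ct}(\rho_j)$ are then pairwise disjoint subsets of $C$. By Theorem 1, an $m$-layering exists whenever $C$ is empty or a predicate set.

A certificate $c$ consists of a grammar $R_c=G$ and a list of sequences for each nonempty set $\Phi$ of its predicates. It is valid if each list is an $m$-layering of $C_\Phi$, where $m=n_G+r2^s$. Validity is refutable. Let $\Delta$ be the set of all letters in the lists, and put
$$T_c=\{\,w\in\mathrm L(G)\cap\Delta^*\mid |w|\le n_G\,\}.$$
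This set is computable by Lemma 16. Every grammar has a valid certificate, so the system is complete.

For soundness, let $c$ be valid and $T_c\subseteq L\in\Psi\text{-}\mathcal{RCFL}_{k,l}$. By Lemma 17, it suffices to prove $w\in L$ for all $w\in\mathrm L(G)$ with $|w|\le n_G$. We use induction on the number of positions of $w$ holding a letter outside $\Delta$. If there are none, then $w\in T_c$.

Otherwise take $a\in\operatorname{alph}(w)-\Delta$, and let $p$ result from $w$ by replacing every $a$ by $\square$. Let $\Phi$ be the set of predicates of $G$ that $a$ satisfies, and put $C=C_\Phi$. The set $\Phi$ is nonempty because $a$ occurs in a derived string. Since $a\in C-\Delta$, all $m+1$ sequences in the layering of $C$ are nonempty. The set $\Pi$ of Lemma 16 has at most $m$ letters, so one of these sequences, $\rho_j$, avoids $\Pi$.

Let $b\in\operatorname{ct}(\rho_j)$. In a derivation of $w$ over $\Pi$, replace $a$ by $b$ everywhere. Equalities and disequalities are preserved because $b\notin\Pi$. Predicate atoms are preserved because $b\in C$. So $p[b]\in\mathrm L(G)$, and $p[b]\in L$ by induction.

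Thus $\operatorname{ct}(\rho_j)\subseteq L/p$, and $L/p=C'-\operatorname{alph}(p)$ for some predicate set $C'$. We obtain
$$\operatorname{ct}(\rho_j)\subseteq (C\cap C')-E_j\subseteq C-E_j .$$
As $C\cap C'$ is a predicate set, $\Lambda_{E_j}$ identifies the middle set. By Lemma 2 the last two sets are equal. Since $a\in C-E_j$, we get $a\in C'$. Also $a\notin\operatorname{alph}(p)$, so $a\in L/p$ and $w=p[a]\in L$. ■

**Lemma 19** *If $\Psi\text{-}\mathcal{RCFL}_{0,0}$ is identifiable, then $\Psi$ is hereditarily identifiable.*

**Proof** For predicate sets $C'\subseteq C$ and $j\ge1$, let $L_j(C,C')$ consist of the strings $ww^{\mathrm R}w$ such that $w\in C^j$ has pairwise distinct letters, at least one of them in $C'$. We first check that this language belongs to $\Psi\text{-}\mathcal{RCFL}_{0,0}$ when it is nonempty. It is generated by $j$ rules for $S$, one for each position of $w$ that may carry the letter of $C'$.

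Suppose $b\in L_j(C,C')/p$. The holes of $p$ are then exactly the three copies of one position of $w$. So $L_j(C,C')/p$ is $C-\operatorname{alph}(p)$ if $p$ contains a letter of $C'$, and $C'-\operatorname{alph}(p)$ otherwise.

For substitutability, let $uxv$ and $uyv$ be distinct members. They differ at positions $i$ and $2j+i$ for some $i\le j$. Hence $x$ and $y$ both cover positions $j,\dots,2j+1$. In any member, equal adjacent letters occur exactly at positions $(j,j+1)$ and $(2j,2j+1)$. Thus every occurrence of $x$ in a member has the same offset and covers the middle block, which determines the member. So $\langle u,v\rangle$ is the only context of $x$. The same holds for $y$, and the two are congruent.

Now let $A$ identify $\Psi\text{-}\mathcal{RCFL}_{0,0}$, and let a finite set $E$ be given. A certificate is $c=\langle\varphi,\sigma_1,\dots,\sigma_{|E|+1}\rangle$, and it describes $C-E$ for $C=[\![\varphi]\!]$. It is valid if, for each $j$,

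- $\sigma_j$ locks $A$ on $L_j(C,C)$, or
- $|C|<j$ and $\sigma_j$ is empty.

Let $F$ be the set of letters in the sequences $\sigma_j$, and put $T_c=F-E$. Validity is refutable and implies $F\subseteq C$. Theorem 1 gives completeness.

For soundness, let $c$ be valid, and let $B$ be a predicate set with $B-E\ne\varnothing$ and $F-E\subseteq B-E\subseteq C-E$. Then $C'=B\cap C$ is a predicate set and $F-C'\subseteq E$. Put $j=|F-C'|+1\le|E|+1$.

We claim that $|C-C'|<j$. This is clear if $|C|<j$. Otherwise every string in $\sigma_j$ has $j$ distinct letters of $F$, so one of them lies in $C'$. Therefore
$$\operatorname{ct}(\sigma_j)\subseteq L_j(C,C')\subseteq L_j(C,C).$$
By Lemma 2 the two languages are equal. Hence $C-C'$ does not contain $j$ distinct letters, as claimed.

Since $F-C'$ is a subset of $C-C'$ with $j-1$ elements, we get $C-C'=F-C'\subseteq E$. Thus $C-E=B-E$. Lemma 8 now yields $\Lambda_E$, and the construction is uniform in $E$. ■

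**Theorem 20** *Let $\Psi$ be conjunctive and $k,l\ge0$. Then $\Psi\text{-}\mathcal{RCFL}_{k,l}$ is identifiable in the limit from positive data if and only if $\Psi$ is hereditarily identifiable.*

**Proof** Combine Lemmas 18 and 19 with the inclusion $\Psi\text{-}\mathcal{RCFL}_{0,0}\subseteq\Psi\text{-}\mathcal{RCFL}_{k,l}$. ■

**Corollary 21**

*(a) For the predicates of Example 2, $\Psi\text{-}\mathcal{RCFL}_{k,l}$ is identifiable. This class contains $\mathrm{Pal}(C)$ for every progression $C$.*

*(b) Let $\Psi$ denote the nonempty unions of blocks of a fixed finite partition of $\Sigma$ into decidable sets. Then the class of all $k,l$-substitutable languages of register $\Psi$-CFGs is identifiable.*

*(c) There is a conjunctive $\Psi$ for which the class of all $k,l$-substitutable $\Psi$-CFLs is identifiable but $\Psi\text{-}\mathcal{RCFL}_{0,0}$ is not.*

**Proof** (a) The predicate class is conjunctive by the Chinese remainder theorem. Deleting finitely many elements of a progression does not change the greatest common divisor of its differences, so the class is hereditarily identifiable.

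(b) The class is conjunctive, since the finite blocks can be stored in a table. The learner $\Lambda_E$ outputs the union of the blocks met so far. Exchanging two letters of one block preserves derivations, and it fixes $p$ if neither letter occurs in $p$. So the condition on $L/p$ always holds.

(c) Take as predicate sets $\mathbb N$ and all nonempty finite subsets of $\mathbb N-\{0\}$. This class is conjunctive and closed under union. It is identified by conjecturing the observed set until $0$ appears, and $\mathbb N$ afterwards. Hence Corollary 13 applies. For $E=\{0\}$, however, the entries of a sequence locking $\Lambda_E$ on $\mathbb N-\{0\}$ would form a smaller target, contrary to Lemma 2. ■

## 5. Learning efficiency

Algorithm 1 is enumerative, and we claim no efficiency for it. For $\Psi\text{-}\mathcal{CFL}_{k,l}$ there is a direct construction when predicates are determined by few letters.

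Let $\Theta$ be the set of nonempty sets of at most $\kappa$ letters. Call $\Psi$ *$\kappa$-generated* if

- from $K\in\Theta$ one can compute in polynomial time a predicate $\psi_K$ denoting the least predicate set that includes $K$;
- every predicate set is some $[\![\psi_K]\!]$;
- $a\in[\![\varphi]\!]$ is decidable in polynomial time.

Bounded closed intervals of rationals are $2$-generated. So is $\Psi_0$ with the singletons added.

We treat $\Theta$ as an alphabet. For $\alpha=K_1\cdots K_n\in\Theta^+$, let $\pi(\alpha)$ be the finite set $\{a_1\cdots a_n\mid a_i\in K_i\}$, and let $[\![\alpha]\!]=[\![\psi_{K_1}]\!]\cdots[\![\psi_{K_n}]\!]$. Put $m=\max\{1,2(k+l)\}$. For a finite sample $W$, let $\widehat W$ consist of all $\alpha$ with $\pi(\alpha)\subseteq W$ that have at most $m$ non-singleton entries.

The $\Psi$-CFG $G(W)$ is the hypothesis of Yoshinaka (2008) for $\widehat W$, with each $K$ read as $\psi_K$. It has a start symbol $S$ and nonterminals $\langle\!\langle\alpha\rangle\!\rangle$ for $\alpha\in\operatorname{Sub}(\widehat W)$. Its rules are

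- $S\to\langle\!\langle\alpha\rangle\!\rangle$ for $\alpha\in\widehat W$;
- $\langle\!\langle\alpha\beta\rangle\!\rangle\to\langle\!\langle\alpha\rangle\!\rangle\langle\!\langle\beta\rangle\!\rangle$;
- $\langle\!\langle\alpha\rangle\!\rangle\to\langle\!\langle\beta\rangle\!\rangle$ if $\tau(\alpha)=\tau(\beta)$ and $\alpha\sim_{\widehat W}\beta$;
- $\langle\!\langle K\rangle\!\rangle\to\psi_K$.

**Theorem 22** *Fix $k,l,\kappa$, and let $\Psi$ be $\kappa$-generated. Then $G(W)$ is computable in polynomial time. Let $L\in\Psi\text{-}\mathcal{CFL}_{k,l}$ have a grammar $G_*$ with $g$ rules, each of the form $N\to N_1N_2$ or $N\to\varphi$. There is $W_*\subseteq L$ with*
$$|W_*|\le 3\kappa^m g(2g+1)^{2(k+l)}$$
*such that $\mathrm L(G(W))=L$ for every finite $W$ with $W_*\subseteq W\subseteq L$. The learner that rebuilds $G(W)$ only when a new example is not generated identifies $L$ with polynomial update time.*

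**Proof** Each member of $\widehat W$ arises from a string of $W$ by choosing at most $m$ positions and at most $\kappa$ observed letters for each. So $\widehat W$ and $G(W)$ are computable in polynomial time.

*No overgeneralization.* Put $\widehat L=\{\alpha\in\Theta^+\mid\pi(\alpha)\subseteq L\}$. For $\alpha\in\widehat L$ we have $[\![\alpha]\!]\subseteq L$. Indeed, the factors $K_i$ can be enlarged to $[\![\psi_{K_i}]\!]$ one at a time, because a section that includes $K_i$ includes $[\![\psi_{K_i}]\!]$.

The language $\widehat L$ is $k,l$-substitutable. To see this, let $\tau(\alpha)=\tau(\beta)$ and $\gamma\alpha\delta,\gamma\beta\delta,\gamma'\alpha\delta'\in\widehat L$. Take any $u'\in\pi(\gamma')$, $y\in\pi(\beta)$ and $v'\in\pi(\delta')$. There is $x\in\pi(\alpha)$ with $\tau(x)=\tau(y)$. For $u\in\pi(\gamma)$ and $v\in\pi(\delta)$ we have $uxv,uyv,u'xv'\in L$, so $u'yv'\in L$. Hence $\gamma'\beta\delta'\in\widehat L$.

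If $W\subseteq L$, then $\widehat W\subseteq\widehat L$. Reading $\langle\!\langle\alpha\rangle\!\rangle$ as $\alpha$, the second and third kinds of rules preserve the class modulo $\equiv_{\widehat L}$. Therefore $\mathrm L(G(W))\subseteq L$.

*The sample.* We may assume that $G_*$ has no useless nonterminals. For each of its predicates $\varphi$, choose $K_\varphi\in\Theta$ with $[\![\psi_{K_\varphi}]\!]=[\![\varphi]\!]$, and a letter $a_\varphi\in K_\varphi$. Let $G'$ be the CFG over $\Theta$ obtained by replacing each rule $N\to\varphi$ by $N\to K_\varphi$ and $N\to\{a_\varphi\}$. Then $\mathrm L(G')\subseteq\widehat L$, and the sets $[\![\alpha]\!]$ with $\alpha\in\mathrm L(G')$ cover $L$.

In a derivation of $G'$, any terminal can be changed to a singleton. So each $N$ has a context $\chi(N)$ consisting of singletons, which we take to be empty for the start symbol. Likewise, for each type $t$ of a string derived from $N$, there is such a string $\omega(N,t)$ with at most $k+l$ non-singleton entries. Let $U$ consist of the following strings, whenever they are defined:

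- $\chi(N)\odot\omega(N,t)$;
- $\chi(N)\odot K$ for each rule $N\to K$ of $G'$;
- $\chi(N)\odot\omega(N_1,t_1)\omega(N_2,t_2)$ for each rule $N\to N_1N_2$.

At most $(2g+1)^{k+l}$ types occur, so $|U|\le3g(2g+1)^{2(k+l)}$. Each member of $U$ has at most $m$ non-singleton entries. Hence $W_*=\bigcup_{\alpha\in U}\pi(\alpha)\subseteq L$ has the stated size, and $W_*\subseteq W$ implies $U\subseteq\widehat W$.

*Simulation.* Suppose $U\subseteq\widehat W$. We show by induction that if $N\Rightarrow_{G'}^*\alpha\in\Theta^+$, then $\langle\!\langle\omega(N,\tau(\alpha))\rangle\!\rangle$ derives every string of $[\![\alpha]\!]$ in $G(W)$. A rule $N\to K$ is simulated by
$$\langle\!\langle\omega(N,\tau(K))\rangle\!\rangle\Rightarrow\langle\!\langle K\rangle\!\rangle\Rightarrow\psi_K .$$
For a rule $N\to N_1N_2$ with $\alpha=\alpha_1\alpha_2$, put $\omega_i=\omega(N_i,\tau(\alpha_i))$. Then
$$\langle\!\langle\omega(N,\tau(\alpha))\rangle\!\rangle\Rightarrow\langle\!\langle\omega_1\omega_2\rangle\!\rangle\Rightarrow\langle\!\langle\omega_1\rangle\!\rangle\langle\!\langle\omega_2\rangle\!\rangle,$$
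and the induction hypothesis applies. In both cases the first rule exists because the two strings have equal types and share the context $\chi(N)$ in $U$. The start rules now give $L\subseteq\mathrm L(G(W))$.

Finally, suppose that $W_*$ has been observed. If the learner rebuilds again, the new grammar is correct and is never changed. If it does not, its current grammar generates all later examples. It also generates the earlier ones, since $W\subseteq\mathrm L(G(W))$ always holds. As it generates nothing outside $L$, it is correct. ■

As in Numaya et al. (2023), the bound concerns the number of examples and not their lengths.

## 6. Discussions

Theorem 11 shows that passing to an infinite alphabet does not depend on the structure of the finite-alphabet learner. Any further class found to be identifiable over finite alphabets therefore has an identifiable symbolic version. With registers, the predicate learner must also succeed when finitely many letters are withheld, and Theorem 20 shows that for conjunctive predicates this is the only additional requirement.

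The register class of Definition 14 does not in general include $\Psi\text{-}\mathcal{SCFL}$, because it constrains patterns with several holes. This is unavoidable. Appendix A gives predicates for which no identifiable class contains both $\Psi\text{-}\mathcal{SCFL}$ and the palindrome language.

We do not know the exact condition for register grammars when the predicates are not closed under intersection. Efficient learners for register grammars, and guards that compare letters by order, also remain to be studied.

## Appendix A.

**Finitely many sections are needed in Theorem 11.** Let $\Psi$ denote the sets $\mathbb N-\{c\}$ and $\mathbb N-\{2i,2i+1\}$. To identify it, let $c$ be the least number not yet seen. Conjecture $\mathbb N-\{c,c+1\}$ if $c$ is even and $c+1$ is unseen, and $\mathbb N-\{c\}$ otherwise.

Let $L=\{ab\mid a,b\in\mathbb N,\ a\ne b\}$. Let $L_i$ be $L$ without the two strings formed from the letters $2i$ and $2i+1$. All sections of these languages are predicate sets. Their restrictions to finite alphabets are finite languages, which form an identifiable class. However, every finite subset of $L$ is included in some $L_i\subsetneq L$. By Theorem 1 and Lemma 2, no learner identifies $L$ and all the $L_i$.

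**Palindromes cannot simply be added to $\Psi\text{-}\mathcal{SCFL}$.** Let $\Sigma=\mathbb N\cup\{\#\}$, and let $\Psi$ denote $\mathbb N$ and all singletons. This class is conjunctive and hereditarily identifiable.

For finite $F\subseteq\mathbb N$, the language $\mathrm{Pal}(F)$ is a substitutable $\Psi$-CFL whose sections are singletons, so it belongs to $\Psi\text{-}\mathcal{SCFL}$. Every finite subset of $\mathrm{Pal}(\mathbb N)$ is included in some $\mathrm{Pal}(F)\subsetneq\mathrm{Pal}(\mathbb N)$. By Theorem 1 and Lemma 2, the class $\Psi\text{-}\mathcal{SCFL}\cup\{\mathrm{Pal}(\mathbb N)\}$ is not identifiable.
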